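# Small spheres and the logarithmic gap in the Spektor–Lord–Willis problem

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G05, 45Q05

*Keywords:* Spektor–Lord–Willis problem; Poisson inverse problem; Minimax risk; Detection radius; Adaptive estimator

**Abstract.** The unfolding of sphere radii from linear sections is studied under $L^2$ loss, over Besov balls with $1\le p,q\le\infty$ and $\sigma>\max\{1/p,3(1/p-1/2)\}$. Ćmiel obtained the rate $n^{-r}$, $r=2\sigma/(2\sigma+3)$, for radii bounded away from zero, and the same rate up to a logarithmic factor for intensities that decay like $\exp(-x^{-\alpha})$ at zero. We show that this factor can be removed if and only if $p>2$. Its exact order is $(\log\log n)^r$ for $p=2$ and $(\log n)^{3(2/p-1)/(\alpha(2\sigma+3))}$ for $p<2$. More generally, we find the minimax risk, up to constants, for every detection radius below $1/2$ and every nondecreasing bound on the intensity that is positive at $1/2$. For $p\le2$, no everywhere positive bound restores the rate $n^{-r}$. Under exponential decay, one estimator attains the exact rates knowing only an upper bound for $\sigma$. For $p<2$, a single function can force a loss at all large $n$ exactly when $q(1/p-1/2)>\alpha$.

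## 1. Introduction

Consider a stationary Poisson system of spheres in an opaque three-dimensional body. The radii lie in $[0,1]$, and $f(x)\,dx$ is the mean number of spheres per unit volume with radius in $dx$. A linear probe reveals only the chords that it cuts from the spheres. Their half-lengths form a Poisson process $N$ on $[0,1]$ with intensity $ng$, where $n$ measures the size of the experiment and

$$g(u)=2uF(u),\qquad F(u)=\int_u^1f(x)\,dx \tag{1}$$

(see [1,2]). Recovering $f$ from $N$ is the Spektor–Lord–Willis (SLW) problem.

Ćmiel [1] studied this problem over Besov balls with

$$1\le p,q\le\infty,\qquad \sigma>\max\{1/p,\,3\delta\},\qquad\text{where }\delta:=1/p-1/2. \tag{2}$$

We assume (2) throughout and put $r=2\sigma/(2\sigma+3)$. The lower bound in [1] has order $n^{-r}$. The upper bounds have orders

$$\varepsilon^{-2}n^{-r}+\varepsilon^{-5}n^{-1}\qquad\text{and}\qquad n^{-r}(\log n)^{2/\alpha}. \tag{3}$$

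The first applies when all radii exceed a detection radius $\varepsilon>0$, and the second when $\varepsilon=0$ and $f(x)=O(\exp(-x^{-\alpha}))$. This leaves open the true dependence on $\varepsilon$, and whether fast decay at zero can replace a detection radius at no cost. We answer both questions. For $p\le2$ it cannot, however fast the decay is.

Other minimax results for the SLW problem concern Sobolev-type classes. The logarithmic gap for the spectral estimator of [3] was closed in [4], with the loss of $L^2(x\,dx)$, and kernel estimators over restricted Sobolev classes are treated in [5]. The sequel [6] to [1] reports minimaxity without a detection radius. We have not been able to compare its assumptions with ours. By Corollary 1 below, however, the rate $n^{-r}$ is impossible for $p\le2$ and $\varepsilon=0$ with the classes and the unweighted loss of [1].

The closest general theory is that of Pensky [7], who treats Gaussian inverse problems whose information degenerates at a point; see also [8]. Her degrees of ill-posedness and inhomogeneity would here be 2 and 1, and the power of $n$ that we find when $f$ is unrestricted near zero agrees with hers. Her upper and lower bounds in that case differ by a power of $\log n$, and they involve no decay condition on $f$. The gap in (3) therefore needs a finer analysis.

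The source of the gap is simple. A coefficient at scale $2^{-j}$ and location $x$ is estimated with variance of order $2^{2j}/(nx)$. Every interval $(x/2,x]$ thus carries the same total variance $2^{3j}/n$. For $p=2$ the contributions of these intervals add up. For $p<2$ the Besov ball allows more energy on a shorter interval, so the worst functions live as close to zero as the decay condition permits.

Section 2 gives a multiresolution decomposition, and Section 3 determines the minimax risk. Section 4 treats adaptation, and Section 5 the risk at a fixed function. As in [1], we use vaguelettes [9] and Assouad's cube. The estimator applies the complexity penalty of Birgé and Massart [10], used level by level for inverse problems in [11], separately on each interval $(2^{-i-1},2^{-i}]$.

We write $\|\cdot\|$ for $L^2$ and Euclidean norms, and set

$$\sigma'=\sigma-\max(\delta,0),\qquad r'=\frac{\sigma'}{\sigma'+1},\qquad s=\frac6{2\sigma+3},\qquad \kappa=s\delta .$$

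Condition (2) gives $s<\min(p,2)$, $\kappa<r<r'<1$ and $2\sigma'/3>r$. It also gives $\sigma'>1/2$ when $p\le2$.

## 2. Multiresolution decomposition

Fix an integer $R>\sigma$, and let $\Omega(f,y)$ be the modulus of smoothness of order $R$ in $L^p(\mathbb R)$. We use the Besov norm

$$\|f\|_{\sigma pq}=\|f\|_{L^p}+\big\|\big(2^{j\sigma}\Omega(f,2^{-j})\big)_{j\ge0}\big\|_{l_q}.$$

An equivalent norm, such as a wavelet norm, would change only constants. Since $\sigma>1/p$, the space embeds continuously in the bounded continuous functions.

An *envelope* is a nondecreasing function $w:(0,1]\to[0,\infty]$ with $w(1/2)\ge w_0$, where $w_0>0$ is a fixed number. For $0\le\varepsilon<1/2$ let

$$\mathcal F(\varepsilon,w)=\big\{f\cdot\mathbb 1_{[\varepsilon,1]}:\ \|f\|_{\sigma pq}\le M,\ \ 0\le f\le w\text{ on }(\varepsilon,1]\big\}.$$

The choice $w\equiv\infty$ gives the classes of [1]. Unless stated otherwise, the positive constants $c,C$ depend only on $\sigma,p,q,M,R,w_0$, and $n$ exceeds a bound depending on the same quantities.

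We use piecewise polynomials with smooth dual functions. This avoids boundary terms at $\varepsilon$ and $1$, as well as infinite variances at zero.

Let $\mathcal D_j$ be the partition of $(\varepsilon,1]$ into $2^j$ equal intervals, and let $x_I$ be the right endpoint of $I$. For a function $\phi$ on $(0,1]$, let $\phi_I$ be its affine copy on $I$ with the same $L^2$ norm. Take an orthonormal basis $e_1,\dots,e_R$ of the polynomials of degree less than $R$ on $(0,1]$. Choose $\chi_1,\dots,\chi_R\in C_c^\infty(1/2,1)$ with $\langle\chi_l,e_k\rangle=\mathbb 1\{l=k\}$, and put

$$P_jf=\sum_{I\in\mathcal D_j}\sum_{l}\langle f,\chi_{l,I}\rangle e_{l,I}.$$

These operators are local, reproduce polynomials of degree less than $R$, and are uniformly bounded in the supremum norm. Hence $P_jf\to f$ uniformly on $(\varepsilon,1]$ for $f\in\mathcal F(\varepsilon,w)$.

Let $\psi_1,\dots,\psi_{2R}$ be the functions $e_{l,I'}$, where $I'$ is one of the halves of $(0,1]$. To $\psi=e_{l,I'}$ attach

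$$\tilde\psi=\chi_{l,I'}-\sum_k\langle e_k,e_{l,I'}\rangle\chi_k .$$

This function belongs to $C_c^\infty(1/4,1)$ and annihilates polynomials of degree less than $R$. Telescoping the $P_j$ gives

$$f=P_0f+\sum_{j\ge0}\sum_{I\in\mathcal D_j}\sum_{l=1}^{2R}\beta_{lI}\psi_{l,I},\qquad\beta_{lI}=\langle f,\tilde\psi_{l,I}\rangle. \tag{4}$$

The $\psi_{l,I}$ are orthonormal within each level. Orthogonality between levels will not be needed.

Let $\beta_j$ be the vector of all coefficients at level $j$. Hölder's inequality and the averaged form of Whitney's theorem ([12], Ch. 6) give

$$|\beta_{lI}|^p\le C2^{j\delta p}\inf_{\deg\pi<R}\|f-\pi\|^p_{L^p(I)}\le \frac{C2^{j\delta p}}{|I|}\int_0^{|I|}\!\!\int_I|\Delta_y^Rf(x)|^p\,dx\,dy .$$

Here $\Delta_y^Rf$ is the $R$th difference of the Besov extension of $f$, and the usual change is made for $p=\infty$. Summing over $I$, we obtain

$$a_j:=2^{j(\sigma-\delta)}\|\beta_j\|_{l_p}\ \text{ satisfies }\ \|(a_j)\|_{l_q}\le C,\qquad\text{and hence}\quad\|\beta_j\|\le C2^{-j\sigma'}. \tag{5}$$

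Define the vaguelettes $\gamma_{lI}(u)=\tilde\psi_{l,I}'(u)/(2u)$. Integration by parts in (1) shows that

$$\hat\beta_{lI}=\frac1n\int\gamma_{lI}\,dN$$

is unbiased for $\beta_{lI}$. For fixed $j$ and $l$ these estimators are independent, because the supports are disjoint. The same construction with the $\chi_l$ gives an estimator $\hat P_0$ with $\mathbf E\|\hat P_0-P_0f\|^2\le C/n$.

For $0\le i\le j$ define

$$\mathcal B_{ji}=\{I\in\mathcal D_j:2^{-i-1}<x_I\le2^{-i}\},\qquad m_{ji}=2^{j-i},\qquad v_{ji}=2^{2j+i}/n .$$

The $k$th right endpoint in $\mathcal D_j$ is at least $k2^{-j}$. Thus the *blocks* $\mathcal B_{ji}$ partition $\mathcal D_j$, and $|\mathcal B_{ji}|\le m_{ji}$. On the support of $\gamma_{lI}$ we have $u\ge x_I/4$. Therefore, for $I\in\mathcal B_{ji}$,

$$\operatorname{Var}\hat\beta_{lI}\le C_RF(2^{-j-2})\,v_{ji},\qquad\|\gamma_{lI}\|_\infty\le C_R2^{3j/2+i}, \tag{6}$$

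where $C_R$ depends only on the functions $e_l,\chi_l$.

Finally, put $\theta_{jil}=(\beta_{lI})_{I\in\mathcal B_{ji}}$ and $E_{ji}=\max_l\|\theta_{jil}\|^2$. The block is empty if $2^{-i}\le\varepsilon$. In every case, the Cauchy–Schwarz inequality gives

$$E_{ji}\le C2^{-i}w(2^{-i})^2. \tag{7}$$

## 3. The minimax risk

Write $\mathcal R_n(\hat f,f)=\mathbf E_f\|\hat f-f\|^2_{L^2[\varepsilon,1]}$. Let

$$h_n=n^{-1/(2\sigma'+3)},\qquad\Lambda(x)=\begin{cases}1,&p>2,\\ (\log(e/x))^r,&p=2,\\ x^{-\kappa},&p<2.\end{cases}$$

Define the *effective detection radius* $t_n$ and the rate $\rho_n$ by

$$t_n=\inf\big\{x\in[\max(\varepsilon,h_n),1/2]:\ xw(x)^2\ge n^{-r}\Lambda(x)\big\},\qquad\rho_n=n^{-r}\Lambda(t_n).$$

For large $n$ the set contains $1/2$. Monotonicity of $w$ and $\Lambda$, together with continuity of $\Lambda$, gives

$$w(x)^2\ge\rho_n/t_n\quad\text{for }x>t_n, \tag{8}$$

$$w(x)^2\le\rho_n/t_n\quad\text{for }x<t_n,\quad\text{provided }t_n>\max(\varepsilon,h_n). \tag{9}$$

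Propositions 1 and 2 below prove the main result.

**Theorem 1.** *Assume (2). There are positive $c,C,n_0$, depending only on $\sigma,p,q,M,R,w_0$, such that for all $n\ge n_0$, all $\varepsilon\in[0,1/2)$ and all envelopes $w$,*

$$c\rho_n\le\inf_{\hat f}\sup_{f\in\mathcal F(\varepsilon,w)}\mathcal R_n(\hat f,f)\le C\rho_n .$$

Taking $w\equiv\infty$, we see that the sharp form of the first bound in (3) is $n^{-r}\Lambda(\max(\varepsilon,h_n))$, uniformly in $\varepsilon$. For the second bound, consider envelopes satisfying

$$D^{-1}\exp(-Dx^{-\alpha})\le w(x)\le D\exp(-x^{-\alpha}) \tag{10}$$

for some $\alpha>0$ and $D\ge1$.

**Corollary 1.** *Assume (2), let $\varepsilon=0$ and fix an envelope $w$.*

*(a) Under (10), the minimax risk has order*

$$n^{-r}\quad(p>2),\qquad\Big(\frac{\log\log n}{n}\Big)^{r}\quad(p=2),\qquad n^{-r}(\log n)^{\kappa/\alpha}\quad(p<2).$$

*(b) If $p>2$, it has order $n^{-r}$ for every $w$. If $p\le2$, it is $O(n^{-r})$ if and only if $w$ vanishes on some interval $(0,x)$.*

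**Proof.** Under (10), $t_n\asymp(\log n)^{-1/\alpha}$. If $w>0$ everywhere, then $t_n\to0$. If $w=0$ on $(0,x)$, then $t_n\ge x$. Now apply Theorem 1. □

Slower decay costs more. Let $p<2$ and $\varepsilon=0$. The lognormal envelope $w(x)=\exp(-\log^2x)$ gives the rate $n^{-r}\exp\big(\kappa\sqrt{(r/2)\log n}\big)$. The envelope $w(x)=x^b$ with $b>\sigma-1/p$ gives $n^{-r(2b+1)/(2b+1+\kappa)}$.

In the proofs we abbreviate $t=t_n$, $\rho=\rho_n$ and $L=\log(e/t)$.

### 3.1. The lower bound

We prove a local version of the bound, which will be used again in Section 5. Theorem 1 needs only the case $\vartheta=1$.

**Proposition 1.** *Assume (2). Let $\mathcal F=\mathcal F(\varepsilon,w)$, $f_1\in\mathcal F$ and $0<\vartheta\le1$. For $n\ge n_0$, every estimator satisfies*

$$\sup_{f\in(1-\vartheta)f_1+\vartheta\mathcal F}\mathcal R_n(\hat f,f)\ge c\,\vartheta^2\rho_n .$$

Fix a nonzero $\varphi_0\in C_c^\infty(0,1/2)$ with $0\le\varphi_0\le1$, and let $\varphi_1=\varphi_0(\cdot-1/2)$. Given disjoint cells $I_k=(x_k-h,x_k]\subset(\varepsilon,3/4]$ and heights $A_k>0$, $k=1,\dots,m$, put

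$$\Phi_\omega(x)=\sum_{k=1}^mA_k\,\varphi_{\omega_k}\Big(\frac{x-x_k+h}h\Big),\qquad\omega\in\{0,1\}^m .$$

The bit $\omega_k$ moves a bump within its cell without changing its mass. The bumps have disjoint supports, and $\Omega(\Phi,y)\le\min\{2^R\|\Phi\|_{L^p},y^R\|\Phi^{(R)}\|_{L^p}\}$. Hence

$$\Omega(\Phi_\omega,y)\le Ch^{1/p}\|A\|_{l_p}\min\{1,(y/h)^R\},\qquad\|\Phi_\omega\|_{\sigma pq}\le Ch^{1/p-\sigma}\|A\|_{l_p}. \tag{11}$$

**Lemma 1.** *Let $f_*\ge0$ be bounded and suppose that $nx_kA_k^2h^3\le\int_{3/4}^1f_*$ for all $k$. Draw $\omega$ uniformly, and generate $N$ from $f_\omega=f_*+\Phi_\omega$. With $c_1=\|\varphi_0\|^2/72$, every estimator satisfies*

$$\mathbf E\|\hat f-f_\omega\|^2\ge c_1h\sum_kA_k^2 .$$

*If all heights equal $A$, then also $\mathbf P(\|\hat f-f_\omega\|^2\le c_1mhA^2)\le e^{-m/36}$.*

**Proof.** On $I_k$ the function $F$ depends on $\omega$ only through $\omega_k$, and outside the cells it does not depend on $\omega$. So the pairs $(\omega_k,N|_{I_k})$ are independent, and the posterior law of $\omega$ is a product.

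The two possible functions $F_0,F_1$ on $I_k$ differ by at most $A_kh$, and both are at least $\int_{3/4}^1f_*$. Therefore

$$H_k^2:=\int_{I_k}2nu\big(\sqrt{F_0}-\sqrt{F_1}\big)^2du\le1 .$$

The two laws of $N|_{I_k}$ have Hellinger affinity $\exp(-H_k^2/2)$ ([13], Ch. 3). By Le Cam's inequality, the integral of the minimum of their densities is at least half the squared affinity. Thus the smaller posterior probability $\pi_k$ of the two values of $\omega_k$ satisfies $\mathbf E\pi_k\ge1/(4e)$.

Let $f_{\hat\omega}$ be a vertex of the cube nearest to $\hat f$. Then

$$\|\hat f-f_\omega\|^2\ge\tfrac14\|f_{\hat\omega}-f_\omega\|^2=\tfrac12\|\varphi_0\|^2h\sum_kA_k^2\,\mathbb 1\{\hat\omega_k\ne\omega_k\}.$$

Taking expectations proves the first claim. If $W$ is the number of wrong bits, conditioning on $N$ gives

$$\mathbf Ee^{-W}\le\prod_k\big(1-(1-e^{-1})\mathbf E\pi_k\big)\le e^{-m/18}.$$

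Hence $\mathbf P(W\le m/36)\le e^{-m/36}$, which proves the second claim. □

**Proof of Proposition 1.** Fix $f_0\in C_c^\infty(3/4,1)$ with $0\le f_0\le w_0$, $\|f_0\|_{\sigma pq}\le M/2$ and $c_0:=\int f_0>0$. Take $A_k=\eta(nx_kh^3)^{-1/2}$, where $\eta$ is a small constant with $\eta^2\le c_0$. We choose the cells so that

$$h\sum_kA_k^2\asymp\eta^2\rho,\qquad h^{1/p-\sigma}\|A\|_{l_p}\le C\eta,\qquad A_k\le C\eta\,w\ \text{ on }I_k. \tag{12}$$

*Case $p<2$.* Let $h=\frac14(t^{2\delta}/n)^{1/(2\sigma+3)}$. Then $(nh^3)^{-1}\asymp\rho$, and $h\le t/4$ because $t\ge h_n$. Take $x_k=t+kh$ for $1\le k\le\lfloor t/(2h)\rfloor$. Now $mh\asymp t$ and $A_k^2\asymp\eta^2\rho/t$. This gives the first relation in (12) and, by (8), the third. The second follows from

$$h^{1/p-\sigma}\|A\|_{l_p}\asymp\eta\,t^{\delta}n^{-1/2}h^{-\sigma-3/2}\asymp\eta .$$

*Case $p>2$.* Use the same construction with $1/2$ in place of $t$, and use $w\ge w_0$ on $[1/2,1]$ in place of (8).

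*Case $p=2$.* Let $h=(L/n)^{1/(2\sigma+3)}$, so that $\rho=h^{2\sigma}=L/(nh^3)$. Take all points $x_k=t+kh\le3/4$ with $k\ge1$. Then

$$\log\frac{3}{4(t+h)}\le\sum_k\frac h{x_k}\le L .$$

We have $t\le1/2$, $h\le L^{1/3}t$ and, for large $n$, $h\le1/8$. So the sum has order $L$, and the first two relations in (12) follow. The third follows from $A_k^2\le\eta^2\rho/t$ and (8).

By (11) and (12), $f_0+\Phi_\omega\in\mathcal F$ for every $\omega$ once $\eta$ is small enough. Apply Lemma 1 with $f_*=(1-\vartheta)f_1+\vartheta f_0$ and heights $\vartheta A_k$. □

### 3.2. The upper bound

Let $J=\lceil\frac13\log_2n\rceil$ and $u_0=2^{-J-2}$. The noise level is estimated from the shortest chords by

$$\hat B=1+\frac{2N([0,u_0])}{nu_0^2}.$$

Choose a real number $j_*\ge0$ and put $\lambda_j=(j-j_*)_+$. On the block $\mathcal B_{ji}$ let $H(k)=k\log(em_{ji}/k)$, with $H(0)=0$. This function increases on $[0,m_{ji}]$. For $S\subset\mathcal B_{ji}$ define

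$$\operatorname{pen}(S)=Kv_{ji}\big(H(|S|)+\lambda_j\mathbb 1\{S\ne\emptyset\}\big),$$

where $K$ depends only on $C_R$ and is specified in the proof of Lemma 2. Let $\hat S_{jil}$ maximize $\sum_{I\in S}\hat\beta_{lI}^2-\hat B\operatorname{pen}(S)$ over $S\subset\mathcal B_{ji}$. This is hard thresholding at a data-driven level, and it can be computed by sorting. The estimator is

$$\hat f_n^{\,j_*}=\hat P_0+\sum_{j<J}\sum_{i=0}^j\sum_{l=1}^{2R}\sum_{I\in\hat S_{jil}}\hat\beta_{lI}\psi_{l,I}. \tag{13}$$

Define the real number $j_n$ by

$$2^{j_n(2\sigma+3)}=\begin{cases}n,&p>2,\\ n/L,&p=2,\\ nt^{-2\delta},&p<2.\end{cases}$$

In all three cases $2^{3j_n}/n\le\rho$.

**Proposition 2.** *Assume (2). For $n\ge n_0$ and $j_*=j_n$, the estimator (13) has risk at most $C\rho_n$ on $\mathcal F(\varepsilon,w)$.*

The proof uses three lemmas, in which $f\in\mathcal F(\varepsilon,w)$. Write $\theta_T$ for the vector $\theta$ with the coordinates outside $T$ set to zero, and put

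$$Q_{ji}=\max_l\min_{T\subset\mathcal B_{ji}}\big\{\|(\theta_{jil})_{T^c}\|^2+v_{ji}H(|T|)\big\},$$

$$U_{ji}=\min(E_{ji},v_{ji}),\qquad V_{ji}=\min(E_{ji},\lambda_jv_{ji}).$$

Since $H(k)\ge k$, we have

$$U_{ji}\le Q_{ji}\le E_{ji},\qquad V_{ji}\le(1+\lambda_j)U_{ji}. \tag{14}$$

**Lemma 2.** *For every $j_*\ge0$,*

$$\mathcal R_n(\hat f_n^{\,j_*},f)^{1/2}\le C\sum_{j<J}\Big(\sum_i(Q_{ji}+V_{ji})\Big)^{1/2}+C\Big(\frac{2^{3j_*}}n\Big)^{1/2}+Cn^{-\sigma'/3}.$$

**Proof.** Fix $j<J$, $i$ and $l$, and drop these indices. Let $\xi_I=\hat\beta_I-\beta_I$, $\hat\theta=(\theta+\xi)_{\hat S}$ and $B=\max\{1,F(u_0)\}$. Both $B$ and $\mathbf E\hat B$ are at most $1+2M$.

For any $T$, the definition of $\hat S$ gives

$$\|\hat\theta-\theta\|^2\le\|\theta_{T^c}\|^2+2\langle\xi,\hat\theta-\theta_T\rangle+\hat B\operatorname{pen}(T)-\hat B\operatorname{pen}(\hat S).$$

The inner product term is at most

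$$4\|\xi_{\hat S}\|^2+4\|\xi_T\|^2+\tfrac12\|\hat\theta-\theta\|^2+\tfrac12\|\theta_{T^c}\|^2 .$$

Hence, on the event $\hat B\ge B$,

$$\|\hat\theta-\theta\|^2\le3\|\theta_{T^c}\|^2+4\hat B\operatorname{pen}(T)+4Z,\qquad Z:=\max_S\big(4\|\xi_S\|^2-B\operatorname{pen}(S)\big). \tag{15}$$

To bound $\mathbf EZ$ we use Bernstein's inequality ([14], Lemma A.2). A centred Poisson integral with variance at most $V$, whose integrand is bounded by $b$, exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2V+2by/3))$.

Put $z_I=\xi_I/\sqrt{Bv}$. By (6) and $2^{i+j}\le n^{2/3}$, there is $c_R>0$, depending only on $C_R$, such that

$$\mathbf P(|z_I|\ge y)\le2\exp\big(-2c_R\,y\min(y,n^{1/6})\big).$$

Thus the independent variables $z_I'=z_I\mathbb 1\{|z_I|\le n^{1/6}\}$ satisfy $\mathbf E\exp(c_Rz_I'^2)\le3$. Moreover $\mathbf E(z_I^2-z_I'^2)\le Cn^{-2}$.

Take $K=12/c_R$. There are at most $e^{H(k)}$ sets of size $k$. Using $x_+\le e^x$, $H(k)\ge k$ and $mv\le1$, we get

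$$\mathbf EZ\le\frac{4Bv}{c_R}\sum_{k=1}^me^{H(k)}\,3^ke^{-3H(k)-3\lambda_j}+Cn^{-2}\le Cv2^{-4\lambda_j}+Cn^{-2}.$$

The event $\hat B<B$ is possible only if $F(u_0)>1$. It then forces the Poisson variable $N([0,u_0])$ below half its mean, and this mean is at least $nu_0^2\ge n^{1/3}/64$. So the event has probability at most $\exp(-cn^{1/3})$. It is independent of $\xi$, because the vaguelettes in use vanish on $[0,u_0]$. Since always $\|\hat\theta-\theta\|^2\le\|\theta\|^2+\|\xi\|^2$, this event contributes at most $Cn^{-2}$ to the risk.

In (15), take for $T$ either the empty set or the minimizer in the definition of $Q_{ji}$, whichever gives the smaller expectation. We obtain

$$\mathbf E\|\hat\theta-\theta\|^2\le C\big(Q_{ji}+V_{ji}+v_{ji}2^{-4\lambda_j}+n^{-2}\big).$$

Now use (4), with orthonormality within levels and Minkowski's inequality across levels. Since $\sum_iv_{ji}\le2^{3j+1}/n$, the terms $v_{ji}2^{-4\lambda_j}$ contribute at most $C(2^{3j_*}/n)^{1/2}$. This also absorbs the error of $\hat P_0$ and the terms $n^{-2}$. By (5), the levels $j\ge J$ contribute at most $Cn^{-\sigma'/3}$. □

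**Lemma 3.** *For $0\le\mu<\min(p,2)$,*

$$Q_{ji}\le C_\mu\,\frac{2^{3j}}n\Big(a_j\,2^{i\delta}n^{1/2}2^{-j(\sigma+3/2)}\Big)^\mu .$$

**Proof.** Drop the indices again. Put $\bar p=\min(p,2)$ and $y=\|\theta\|_{l_p}m^{-1/p}v^{-1/2}$. Then $mv=2^{3j}/n$, and $y$ is at most the expression in parentheses.

If $y\ge1$, take for $T$ the whole block, at cost at most $vH(m)=mv$. If $y<1$, take $T=\{I:|\theta_I|>\sqrt v\}$. By Hölder's inequality, $\sum_I|\theta_I|^{\bar p}\le mv^{\bar p/2}y^{\bar p}$. Hence $|T|\le my^{\bar p}$ and $\|\theta_{T^c}\|^2\le mvy^{\bar p}$. The cost is at most $2mvy^{\bar p}\log(e/y^{\bar p})\le C_\mu mvy^\mu$. □

Fix $\zeta>0$ with $0<s-\zeta<s+\zeta<\min(p,2)$. For real $i$, define $j(i)$ by $2^{j(i)(2\sigma+3)}=n2^{2i\delta}$. Note that $|j(i)-j(i')|\le|i-i'|$. Apply Lemma 3 with $\mu=s+\zeta$ if $j\ge j(i)$, and with $\mu=s-\zeta$ otherwise. Since $s(\sigma+3/2)=3$ and $a_j\le C$, this gives

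$$Q_{ji}\le Cn^{-r}\,2^{i\kappa}\,2^{-\zeta|j-j(i)|}. \tag{16}$$

For $p\le2$ we also need a bound below the effective detection radius. Direct calculation gives

$$h_n^{2\sigma'}=n^{-r}h_n^{-\kappa}=(nh_n)^{-r'}\qquad(p\le2). \tag{17}$$

With $i_n=\log_2(1/t)$, we claim that

$$E_{ji}\le C\rho\,2^{-(i-i_n)}\qquad(p\le2,\ i>i_n). \tag{18}$$

If $t=\varepsilon$, these blocks are empty. If $t>\max(\varepsilon,h_n)$, use (7) and (9). If $t=h_n$, then (5) and $j\ge i$ give $E_{ji}\le Ch_n^{2\sigma'}2^{-2\sigma'(i-i_n)}$, and the claim follows from (17) and $2\sigma'>1$.

**Lemma 4.** *For all $j\ge0$, $\ \sum_iQ_{ji}\le C\rho\,2^{-c|j-j_n|}$.*

**Proof.** If $p>2$, then $\kappa<0$ and $j_n=j(0)$. Sum (16) over $i$, using $|j-j_n|\le|j-j(i)|+i$.

If $p<2$, then $0<\kappa<1$, $j_n=j(i_n)$ and $n^{-r}2^{i\kappa}=\rho2^{\kappa(i-i_n)}$. Use (16) for $i\le i_n$, and the geometric mean of (16) and (18) for $i>i_n$. In both ranges,

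$$Q_{ji}\le C\rho\,2^{-c|i-i_n|-c|j-j(i)|}.$$

Sum over $i$, using $|j-j_n|\le|j-j(i)|+|i-i_n|$.

Finally, let $p=2$. For $j\ge j_n$, (5) gives

$$\sum_iQ_{ji}\le\|\beta_j\|^2\le C\rho2^{-2\sigma(j-j_n)}.$$

For $j<j_n$, use $Q_{ji}\le2^{3j}/n=\rho L^{-1}2^{3(j-j_n)}$. This suffices for the at most $CL$ indices $i\le i_n$. For $i>i_n$, take the geometric mean of this bound and (18), and sum. □

**Proof of Proposition 2.** By (14) and Lemma 4,

$$\sum_i(Q_{ji}+V_{ji})\le C\rho\,(2+|j-j_n|)\,2^{-c|j-j_n|}.$$

Insert this in Lemma 2, and recall that $2^{3j_n}/n\le\rho$ and $n^{-2\sigma'/3}\le n^{-r}\le\rho$. □

## 4. The adaptive estimator

The estimator of Proposition 2 depends on $\sigma$, $p$ and $w$ only through $j_*$. Let $\tilde f_n$ be the estimator (13) with $j_*=0$. Apart from $n$, it uses only the interval $[\varepsilon,1]$ and the integer $R$.

**Theorem 2.** *Assume (2) and $\sigma<R$. Suppose that $p\ge2$, or that $p<2$ and $t_n\ge n^\nu h_n$ for a fixed $\nu>0$. Then, for $n\ge n_0$,*

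$$\sup_{f\in\mathcal F(\varepsilon,w)}\mathcal R_n(\tilde f_n,f)\le C\rho_n,$$

*where $C$ may also depend on $\nu$ when $p<2$.*

The condition on $t_n$ holds for large $n$ if $\varepsilon>0$ is fixed, or if $w(x)=O(x^b)$ for some $b>\sigma-1/p$. In particular it holds under (10). In both settings of [1], therefore, adaptation costs no logarithmic factor. We make no claim about adaptation when $p<2$ and the condition fails.

**Proof of Theorem 2.** By Lemmas 2 and 4, it suffices to show that

$$X:=\sum_{j<J}\Big(\sum_iV_{ji}\Big)^{1/2}$$

satisfies $X^2\le C\rho$. Here $\lambda_j=j$, so (14) gives $X^2\le J^4\max_{j,i}U_{ji}$. By (5),

$$U_{ji}\le C\min\{2^{-2j\sigma'},2^{2j+i}/n\}\le C(2^i/n)^{r'}. \tag{19}$$

Let $p>2$. By (14) and (16), we also have $U_{ji}\le Cn^{-r}2^{i\kappa}$ with $\kappa<0$. Take the weighted geometric mean of this bound and (19) that eliminates $i$. Since $r'>r$, it gives $U_{ji}\le Cn^{-r-c}$, which is enough.

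Let $p\le2$ and $t\ge n^\nu h_n$. By (17),

$$(nt)^{-r'}=n^{-r}t^{-\kappa}(h_n/t)^{r'-\kappa}\le\rho\,n^{-\nu(r'-\kappa)}.$$

So (19) gives $U_{ji}\le C\rho n^{-c}2^{r'(i-i_n)}$. For $i>i_n$, take the geometric mean with (18) and use $r'<1$. After decreasing $c$, we obtain

$$X^2\le C\rho\,n^{-c}. \tag{20}$$

For $p=2$, apply the preceding step with $\nu=1/(4\sigma+6)$. There remains the case $t<n^\nu h_n=n^{-\nu}$. Then $J\le CL$, and

$$\sum_iV_{ji}\le C\min\{2^{-2j\sigma},L2^{3j}/n\}\le C\rho\,2^{-c|j-j_n|}.$$

Again $X^2\le C\rho$. □

## 5. The risk at a fixed function

The second bound in (3) is stated in [1] for a fixed function, whereas the least favourable functions of Section 3 change with $n$. We now show that the gap persists for fixed functions, and that the index $q$, which is absent from $\rho_n$, governs how often it occurs. For individual and generic lower bounds in other models see [15, Ch. 3] and [16], and for superefficiency at fixed functions see [17].

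In this section $w$ is fixed, and constants may also depend on $\alpha$, $D$ and the number $\eta$ below. Put

$$\tau_n=n^{-r}(\log n)^{s(\delta/\alpha-1/q)}.$$

**Theorem 3.** *Assume (2) and $\sigma<R$, and let $\mathcal F=\mathcal F(0,w)$.*

*(a) For any estimators $\hat f_n$ and any positive $d_n\to0$, some $f\in\mathcal F$ satisfies*
$$\limsup_n\frac{\mathcal R_n(\hat f_n,f)}{d_n\rho_n}=\infty .$$

*(b) Let $p<2$ and assume (10). For any estimators $\hat f_n$ and any $\eta>0$, some $f\in\mathcal F$ that is infinitely differentiable on $(0,1]$ satisfies*
$$\mathcal R_n(\hat f_n,f)\ge c\,\tau_n(\log n)^{-\eta}\quad\text{for all large }n.$$
*If $q=\infty$, one may take $\eta=0$.*

*(c) Let $p<2$ and $q<\infty$, and assume (10). For every $f\in\mathcal F$ and $\eta>0$, the set $\{n:\mathcal R_n(\tilde f_n,f)>\eta\tau_n\}$ has logarithmic density zero.*

For $p<2$ under (10), this gives a dichotomy. If $q\delta>\alpha$, every sequence of estimators has $n^r\mathcal R_n(\hat f_n,f)\to\infty$ at some $f\in\mathcal F$. If $q\delta\le\alpha$, then $\liminf_n n^r\mathcal R_n(\tilde f_n,f)=0$ at every $f\in\mathcal F$.

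**Proof of (a).** Let $\mathcal G$ consist of the functions on $\mathbb R$ with $\|f\|_{\sigma pq}\le M$ and $0\le f\le w$ on $(0,1]$. It is a bounded, closed, convex subset of the Besov space. Convergence in $\mathcal G$ implies uniform convergence, and hence convergence of the laws of $N$ in total variation. Truncating the loss then shows that $f\mapsto\mathcal R_n(\hat f_n,f)$ is lower semicontinuous. So the sets

$$\mathcal G_k=\{f\in\mathcal G:\mathcal R_n(\hat f_n,f)\le kd_n\rho_n\text{ for all }n\ge k\},\qquad k\ge n_0,$$

are closed. Every neighbourhood of a point $f_1$ in $\mathcal G$ contains $(1-\vartheta)f_1+\vartheta\mathcal G$ for some $\vartheta>0$. By Proposition 1, each $\mathcal G_k$ therefore has empty interior in $\mathcal G$. By Baire's theorem, these sets do not cover $\mathcal G$. □

**Proof of (b).** Let $b=1/q+\eta/s$, so that $(j^{-b})_{j\ge1}\in l_q$. Put $y_j=(\sigma j/(2D))^{-1/\alpha}$, and choose $j_0$ so that $2^{1-j}\le y_j\le1/2$ for all $j\ge j_0$.

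For each $j\ge j_0$, let $\Phi^{(j)}$ be a random function of the form used in Lemma 1. It has $m_j=\lfloor2^{j-1}y_j\rfloor$ cells of length $2^{-j}$ in $(y_j,3y_j/2]$, and common height

$$A_j=c_2\,j^{-b}2^{-j\sigma}y_j^{-1/p}.$$

All bits are independent and uniform. With $f_0$ and $c_0$ from the proof of Proposition 1, set

$$f=f_0+\sum_{j\ge j_0}\Phi^{(j)} .$$

The sum is locally finite on $(0,1]$, so $f$ is infinitely differentiable there.

We first check that $f\in\mathcal F$ when $c_2$ is small. We have $\|\Phi^{(j)}\|_{L^p}\le c_2j^{-b}2^{-j\sigma}$ and, by (11),

$$2^{k\sigma}\Omega(f-f_0,2^{-k})\le Cc_2\sum_jj^{-b}\min\{2^{(k-j)\sigma},2^{(j-k)(R-\sigma)}\}.$$

Young's inequality gives $\|f-f_0\|_{\sigma pq}\le Cc_2\le M/2$. By (10), $w(y_j)\ge D^{-1}e^{-\sigma j/2}$. Since $\log2>1/2$, we have $\sum_jA_j/w(y_j)\le1$ for small $c_2$. As $\Phi^{(j)}$ vanishes to the left of $y_j$, it follows that $f\le w$.

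Conditionally on the other levels, Lemma 1 applies to level $j$ whenever

$$n\le n_j:=\frac{c_02^{3j}}{2y_jA_j^2}\asymp2^{j(2\sigma+3)}j^{2b-2\delta/\alpha}.$$

For large $n$, take the smallest $j$ with $n_j\ge n$. Then $n_j\asymp n$, $j\asymp\log n$ and $m_j\ge n^c$. Moreover,

$$m_j2^{-j}A_j^2\asymp2^{3j}/n\asymp\tau_n(\log n)^{-\eta}.$$

Lemma 1 and Markov's inequality show that, with probability at least $1-2\exp(-n^c/36)$ over the choice of $f$,

$$\mathbf P_f\big(\|\hat f_n-f\|^2>c_1m_j2^{-j}A_j^2\big)\ge1/2 .$$

By the Borel–Cantelli lemma, almost every $f$ has this property for all large $n$. □

**Proof of (c).** Fix $f$, with its sequence $(a_j)$ from (5), and write $\ell=\log n$. Apply Lemma 2 with $j_*=0$. By (20), the terms $V_{ji}$ contribute $o(\tau_n)$ to the risk, as do the two remainder terms. If $2^i\ge\ell^{1/\alpha}$, then (7) and (10) give $Q_{ji}\le Cn^{-2}$, so these blocks are also negligible.

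Define $k_n$ by $2^{k_n(2\sigma+3)}=n\ell^{2\delta/\alpha-2/q}$, so that $\tau_n=2^{3k_n}/n$. Since $\delta>0$, the bound in Lemma 3 is geometric in $i$. Summing it with $\mu=s\pm\zeta$, according to the sign of $j-k_n$, gives

$$\sum_{i:\,2^i<\ell^{1/\alpha}}Q_{ji}\le C\tau_n2^{-\zeta|j-k_n|}\max_\pm\,(a_j\ell^{1/q})^{s\pm\zeta}.$$

Define $b_n\ge0$ by

$$b_n^q=\ell\sum_ja_j^q\,2^{-\zeta q|j-k_n|/4}.$$

Then $a_j\ell^{1/q}\le b_n2^{\zeta|j-k_n|/4}$. As $s+\zeta<2$, Lemma 2 yields

$$\mathcal R_n(\tilde f_n,f)/\tau_n\le C\max_\pm b_n^{s\pm\zeta}+o(1). \tag{21}$$

For $n$ beyond some $n_1$ we have $k_{n+1}-k_n\asymp1/n$. Therefore

$$\sum_{n\ge n_1}\frac{b_n^q}{n\log n}=\sum_ja_j^q\sum_{n\ge n_1}\frac{2^{-\zeta q|j-k_n|/4}}n\le C\sum_ja_j^q<\infty .$$

By Kronecker's lemma, $\sum_{n_1\le n\le T}b_n^q/n=o(\log T)$. Hence, for each $y>0$, the set $\{n:b_n>y\}$ has logarithmic density zero. The claim follows from (21). □
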